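\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,url}

\newcommand{\sK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Lowest-Rank Reduction of the Leading Block in Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what happens to the smallest positive eigenvalue of an invertible saddle-point matrix when its positive semidefinite leading block $A$ is replaced by a matrix of lowest admissible rank between $0$ and $A$. A suitable replacement preserves all positive eigenvalues below the smallest singular value of the constraint block $B$ and does not increase the condition number. If one may only drop eigenpairs of $A$, even the best choice can be worse by an arbitrarily large factor. We express the worst-case factor in terms of the Goreinov--Tyrtyshnikov--Zamarashkin constant, exactly when $B$ is sufficiently well conditioned and within a factor of $\sqrt2$ under any bound on its condition number. We also give a formula for the best principal-angle bound that a replacement can yield.
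\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $A\in\R^{n\times n}$ be symmetric positive semidefinite, let $B\in\R^{m\times n}$ have rank $m<n$, and suppose that the saddle-point matrix
\[
\sK=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix}
\]
is invertible. Equivalently, $A$ is positive definite on $\ker(B)$, so its rank is at least $d=n-m$. A leading block of rank $d$ is called \emph{lowest-rank}. We call a symmetric matrix $M$ with $0\preceq M\preceq A$ a \emph{minorant} of $A$.

Bradley and Greif \cite{bg22} bound the positive eigenvalues of $\sK$ from below in two steps. They first pass to a lowest-rank minorant by dropping the smallest eigenvalues of $A$, and then apply an estimate based on principal angles. The first step is nearly harmless in their interior point experiment, but produces a singular matrix in another of their examples. This raises the question that we study here: how much \emph{must} be lost in passing to lowest rank, and does it matter whether the part removed consists of eigenpairs?

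\paragraph{Contribution of this paper}
Let $\ell$ be the minimum of the smallest positive eigenvalue of $\sK$ and the smallest singular value of $B$.
\begin{itemize}
\item Over all lowest-rank minorants, the best value of the smallest positive eigenvalue is $\ell$. It is attained with no increase in the condition number (Theorem~\ref{thm:opt}). The lowest-rank minorant obtained by reversing an augmentation increases the condition number by a factor of at most $2/\sqrt3$, and this constant is sharp (Theorem~\ref{thm:deaug}).
\item Our main result, Theorem~\ref{thm:eig}, concerns the best choice of eigenpairs. Let $\tau$ be the submatrix selection constant defined in \eqref{eq:tau}, and let $\omega\in(\tau,\tau+1)$ solve $\omega^3=\tau(\omega^2+\omega-1)$. Among problems with given $\rank(A)>d$, given $d$, and $\cond(B)\le\kappa$, the worst-case factor lost relative to $\ell$ is exactly $\omega$ if $\kappa\le\sqrt\tau$. For every $\kappa$ it lies between $\max\{\omega,\kappa\sqrt{\tau-1}\}$ and $\max\{\omega,\kappa\sqrt\tau\}$.
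\item The choice of the subspace of $\range(A)$ that optimizes the principal-angle bound was left open in \cite[Section 3.2]{bg22}. Theorem~\ref{thm:angle} gives the optimal bound by a formula with two scalar parameters.
\end{itemize}
Earlier bounds on the positive eigenvalues \cite{gs09,ksz13,rst18,rw92} keep the leading block fixed. The algebraic properties of lowest-rank blocks are studied in \cite{bg22b,eg15}. Our analysis is related to work of Weinberger \cite{w52} and Stott \cite{s16}, and uses a principle due to Karow \cite{karow}. We describe these connections where they arise.

\paragraph{Notation}
The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\ge\mu_2(M)\ge\cdots$, and $n_+(M)$ is the number of positive ones. The singular values of $B$ are $\sigma_{\max}=\sigma_1\ge\cdots\ge\sigma_m=\sigma_{\min}$. Norms and condition numbers are spectral. We set $N=\rank(A)$. The columns of $Z\in\R^{n\times d}$ are an orthonormal basis of $\ker(B)$, and $P=I-ZZ^T$ is the orthogonal projector onto $\range(B^T)$. For $M\succeq0$ we write
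\[
\sK[M]=\begin{bmatrix}M&B^T\\ B&0\end{bmatrix},\qquad \lambda(M)=\mu_n(\sK[M]).
\]
This matrix is positive semidefinite on the vectors $(x,0)$, and negative definite on the vectors $(-\varepsilon B^Ty,y)$ for small $\varepsilon>0$. It therefore has exactly $m$ negative eigenvalues. Thus $\lambda(M)$ is its smallest positive eigenvalue if it is invertible, and $\lambda(M)=0$ otherwise. In this notation, $\ell=\min\{\lambda(A),\sigma_{\min}\}$.

\paragraph{Outline}
Section~\ref{sec:general} treats general minorants, and Section~\ref{sec:eig} those obtained by dropping eigenpairs. The principal-angle bound is optimized in Section~\ref{sec:angle}. Examples follow in Section~\ref{sec:numex}, and conclusions in Section~\ref{sec:conclusions}.

\section{Rank reduction using general minorants}
\label{sec:general}

We start from a standard Schur complement argument. The ``if'' part of its last assertion is the augmentation bound of \cite[Section 2]{bg22} with weight $a^{-1}I$.

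\begin{lemma}
\label{lem:schur}
Let $M\succeq0$, $a>0$, and $H_a=aI-a^{-1}B^TB$. Then $\sK[M]$ has exactly $n_+(H_a-M)$ eigenvalues in $[0,a)$. In particular, $\lambda(M)\ge a$ if and only if $M\succeq H_a$.
\end{lemma}

\begin{proof}
The matrix $\sK[M]-aI$ is congruent to $\diag(M-H_a,-aI_m)$. Hence $\sK[M]$ has $m+n_+(H_a-M)$ eigenvalues below $a$, and $m$ of them are negative.
\end{proof}

Evaluating the inequality $M\succeq H_a$ on $\ker(M)$ gives
\begin{equation}
\label{eq:kernel}
\lambda(M)\,\|x\|\le\|Bx\|\qquad\text{for all }x\in\ker(M).
\end{equation}

A small example shows why one should look beyond eigenpairs. For $k>0$, let
\[
A=(k^2+1)\begin{bmatrix}2&0&0\\0&1&0\\0&0&0\end{bmatrix},\qquad
B=\frac1{\sqrt2}\begin{bmatrix}k&k&-2\\1&-1&0\end{bmatrix}.
\]
Here $d=1$ and $\sigma_{\min}=1$. Whichever eigenpair we keep, the resulting minorant annihilates $(0,2,k)^T$ or $(2,0,k)^T$. By \eqref{eq:kernel}, its value of $\lambda$ is at most $\sqrt{2/(k^2+4)}$, which tends to zero as $k$ grows. On the other hand, the rank-one minorant $M=\frac12(k^2+1)(1,1,0)^T(1,1,0)$ satisfies
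\[
M-H_1=(k,k,-1)^T(k,k,-1)\succeq0,
\]
so $\lambda(M)\ge1$ for every $k$.

\subsection{Optimal minorants}

Stott \cite[Theorem 3.1 and Remark 3.3]{s16} showed that every minimal upper bound of $0$ and a symmetric matrix $H$ has rank $n_+(H)$. This implies the case $M\succeq H$ of the following lemma.

\begin{lemma}
\label{lem:inertia}
Let $H$ be symmetric and $M\succeq0$. There is a minorant $\tilde M$ of $M$ such that
\[
n_+(H-\tilde M)=n_+(H-M),\qquad \rank(\tilde M)\le n_+(H)-n_+(H-M).
\]
\end{lemma}

\begin{proof}
Suppose first that $H$ is invertible. Write $M=FF^T$. After multiplying $F$ on the right by an orthogonal matrix, we may assume that $F^TH^{-1}F=\diag(t_i)$. For a column submatrix $F_S$, the two Schur complements of
\[
\begin{bmatrix}H&F_S\\F_S^T&I\end{bmatrix}
\]
give $n_+(H-F_SF_S^T)+|S|=n_+(H)+n_+(I-F_S^TH^{-1}F_S)$. That is,
\[
n_+(H-F_SF_S^T)=n_+(H)-\#\{i\in S:t_i\ge1\}.
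\]
We apply this to the set of all columns and to $S=\{i:t_i\ge1\}$, and take $\tilde M=F_SF_S^T$ for the latter set.

If $H$ is singular, we use $H-\varepsilon I$ in its place. For small $\varepsilon>0$ this changes neither $n_+(H)$ nor $n_+(H-M)$. Let $\tilde M$ be a limit point of the resulting minorants as $\varepsilon\to0$. Neither the rank nor $n_+$ can increase in a limit, so the rank bound holds and $n_+(H-\tilde M)\le n_+(H-M)$. The reverse inequality follows from $\tilde M\preceq M$.
\end{proof}

\begin{theorem}
\label{thm:opt}
There is a chain $0\preceq A^{(d)}\preceq\cdots\preceq A^{(N)}=A$ with $\rank(A^{(r)})\le r$ such that the following hold for $d\le r<N$.
\begin{enumerate}
\item[(a)] The matrices $\sK[A^{(r)}]$ and $\sK$ have the same eigenvalues in $[0,\sigma_{n-r})$, with the same eigenspaces.
\item[(b)] We have $\lambda(A^{(r)})=\min\{\lambda(A),\sigma_{n-r}\}$, and no minorant of rank at most $r$ gives a larger value.
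\item[(c)] We have $\|\sK[A^{(r)}]\|\le\|\sK\|$ and $\|\sK[A^{(r)}]^{-1}\|\le\|\sK^{-1}\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct $A^{(r)}$ from $M=A^{(r+1)}$. Let $a=\sigma_{n-r}$, so that
\[
n_+(H_a)=d+\#\{i:\sigma_i<\sigma_{n-r}\}\le r.
\]
By Lemma~\ref{lem:schur}, $\sK[M]$ has $k=n_+(H_a-M)$ orthonormal eigenvectors with eigenvalues in $[0,a)$. Collect their first $n$ components in $X\in\R^{n\times k}$. Let $\Pi$ be the orthogonal projector onto $\range(M^{1/2}X)$ and set $M_0=M^{1/2}\Pi M^{1/2}$. This is a minorant of $M$ of rank at most $k$, and $(M-M_0)X=0$.

We now apply Lemma~\ref{lem:inertia} to $H_a-M_0$ and $M-M_0$. Since $n_+(H_a-M_0)\le r$, we obtain a minorant $M_1$ of $M-M_0$ with
\[
\rank(M_1)\le r-k,\qquad n_+(H_a-M_0-M_1)=k.
\]
Set $A^{(r)}=M_0+M_1$. From $0\preceq M-A^{(r)}\preceq M-M_0$ we get $A^{(r)}X=MX$, so the $k$ chosen eigenpairs of $\sK[M]$ are eigenpairs of $\sK[A^{(r)}]$. By Lemma~\ref{lem:schur}, the latter matrix has no other eigenvalues in $[0,a)$. The intervals $[0,\sigma_{n-r})$ shrink as $r$ decreases, so (a) follows by induction.

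Part (a) gives $\lambda(A^{(r)})\ge\min\{\lambda(A),\sigma_{n-r}\}$. Conversely, any minorant $M$ of $A$ has $\lambda(M)\le\lambda(A)$. If $a=\lambda(M)>\sigma_{n-r}$, then $M\succeq H_a$ forces $\rank(M)\ge n_+(H_a)\ge r+1$. This proves (b).

For (c) we use $\sK[0]\preceq\sK[A^{(r)}]\preceq\sK$ and the fact that the nonzero eigenvalues of $\sK[0]$ are $\pm\sigma_i$. The spectrum of $\sK[A^{(r)}]$ lies in $[-\sigma_{\max},\|\sK\|]$, and $\sigma_{\max}\le\|\sK\|$, which gives the first inequality. Next, let $\nu(M)=-\mu_{n+1}(\sK[M])$. Then $\nu(A)\le\nu(A^{(r)})\le\nu(0)=\sigma_{\min}$, and by (b),
\[
\min\{\lambda(A^{(r)}),\nu(A^{(r)})\}\ge\min\{\lambda(A),\sigma_{\min},\nu(A)\}=\min\{\lambda(A),\nu(A)\}.
\]
The two ends are the reciprocals of $\|\sK[A^{(r)}]^{-1}\|$ and $\|\sK^{-1}\|$.
\end{proof}

In particular, when $N>d$ the lowest-rank matrix $A^{(d)}$ satisfies $\lambda(A^{(d)})=\ell$ and $\cond(\sK[A^{(d)}])\le\cond(\sK)$. This holds even if $A$ is positive definite.

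\paragraph{Remark.}
The optimal value in (b) also follows from Lemma~\ref{lem:schur} and Stott's theorem. It is the counterpart of Weinberger's optimum for Weinstein's method of intermediate problems \cite{w52}. The construction above shows in addition that one nested family is optimal at every rank while retaining the small eigenpairs and the conditioning of $\sK$.

\subsection{Minorants obtained by reversing an augmentation}

Changing $A$ usually changes the solution of a system with matrix $\sK$ and right-hand side $(f,g)$. The solution is preserved if we replace $A$ by $M=A-B^TWB$ and $f$ by $f-B^TWg$. When $M\succeq0$, the matrix $\sK[M]$ is invertible because $Z^TMZ=Z^TAZ$, and the augmentation identity \cite{gg03} reads
\begin{equation}
\label{eq:aug}
\sK[M]^{-1}=\sK^{-1}+\diag(0,W).
\end{equation}
The matrix $\hat A$ below appears in the null-space formula for $\sK^{-1}$ \cite[Equation (3.8)]{bgl05}. The constant $2/\sqrt3$ is known as the norm of triangular truncation on $2\times2$ matrices \cite{acn92}.

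\begin{theorem}
\label{thm:deaug}
If $W\succeq0$ and $M=A-B^TWB\succeq0$, then
\[
\cond(\sK[M])\le\frac{2}{\sqrt3}\,\cond(\sK).
\]
Exactly one such $M$ has rank $d$, namely $\hat A=AZ(Z^TAZ)^{-1}Z^TA$. No smaller constant is valid for all $A$ and $B$, even with $M=\hat A$.
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:opt}(c), we have $\|\sK[M]\|\le\|\sK\|$. Partition
\[
\sK[M]^{-1}=\begin{bmatrix}V&R\\R^T&-E\end{bmatrix}.
\]
The equations $MR=B^TE$ and $BR=I$ give $E=R^TMR\succeq0$. By \eqref{eq:aug}, the eigenvalues of $\sK[M]^{-1}$ are at least $-\|\sK^{-1}\|$, and $\begin{bmatrix}V&R\end{bmatrix}$ is also the first block row of $\sK^{-1}$. For a unit vector $(x,y)$ with $\|x\|^2=p$, the quadratic form of $\sK[M]^{-1}$ is therefore at most
\[
x^TVx+2x^TRy=\begin{bmatrix}x\\0\end{bmatrix}^T\sK^{-1}\begin{bmatrix}x\\2y\end{bmatrix}
\le\sqrt{p(4-3p)}\,\|\sK^{-1}\|\le\frac2{\sqrt3}\|\sK^{-1}\|.
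\]
This proves the inequality.

We have $\hat A=A^{1/2}\Pi A^{1/2}$, where $\Pi$ is the orthogonal projector onto $\range(A^{1/2}Z)$. Thus $\hat A$ is a minorant of rank $d$. Since $A-\hat A$ is semidefinite and annihilates $\ker(B)$, it has the form $B^TWB$ with $W\succeq0$. Conversely, if $M=A-B^TWB$ has rank $d$, then the columns of $MZ=AZ$ span its range. Writing $M=AZC$ and multiplying by $Z^T$ gives $Z^TA=Z^TAZC$, so $M=\hat A$.

For sharpness, take $B=\begin{bmatrix}0&t&0\end{bmatrix}$ and $A=M+B^TB$, where
\[
M=\begin{bmatrix}1&-\sqrt2\,t&0\\-\sqrt2\,t&2t^2&0\\0&0&t^3\end{bmatrix},\qquad
\sK[M]^{-1}=\begin{bmatrix}1&0&0&\sqrt2\\0&0&0&t^{-1}\\0&0&t^{-3}&0\\ \sqrt2&t^{-1}&0&0\end{bmatrix}.
\]
Here $M$ has rank $d=2$, and $\sK^{-1}$ is obtained from $\sK[M]^{-1}$ by setting the last diagonal entry to $-1$. As $t\to\infty$ we have $\|\sK[M]^{-1}\|\to2$ and $\|\sK^{-1}\|\to\sqrt3$, while $\|\sK[M]\|=\|\sK\|=t^3$ for large $t$.
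\end{proof}

Read in the other direction, the theorem says that augmenting a positive semidefinite leading block with a weight $W\succeq0$ cannot lower the condition number of the saddle-point matrix by more than a factor of $2/\sqrt3\approx1.155$.

\section{Bounds on the loss when eigenpairs are dropped}
\label{sec:eig}

Write $A=U\Lambda U^T$, where $U$ has orthonormal columns $u_1,\dots,u_N$ and $\Lambda=\diag(\mu_1,\dots,\mu_N)$ holds the nonzero eigenvalues. For $S\subset\{1,\dots,N\}$, let
\[
A_S=\sum_{i\in S}\mu_iu_iu_i^T.
\]
We keep $r$ eigenpairs, where $d\le r<N$. The reduction in \cite{bg22} corresponds to $S=\{1,\dots,d\}$, whereas we allow the best set. For $\kappa\ge1$, define the worst-case loss
\[
L(N,d,r,\kappa)=\sup_{A,B}\ \frac{\min\{\lambda(A),\sigma_{\min}\}}{\max_{|S|=r}\lambda(A_S)}.
\]
The supremum is over all pairs as in Section~\ref{sec:intro}, of any order $n$, with $\rank(A)=N$, $n-m=d$, and $\cond(B)\le\kappa$. The numerator is the value $\ell$ attained by $A^{(d)}$. Repeated eigenvalues cause no ambiguity in what follows: our upper bound holds for every eigenbasis, and our lower bounds use matrices whose nonzero eigenvalues are simple.

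We will express $L$ in terms of the constant $\tau=\tau(N,d,r)$ given by
\begin{equation}
\label{eq:tau}
\frac1\tau=\min_{\substack{Q\in\R^{N\times d}\\Q^TQ=I}}\ \max_{|S|=r}\ \mu_d(Q_S^TQ_S),
\end{equation}
where $Q_S$ consists of the rows of $Q$ indexed by $S$. Taking $Q$ to be the direct sum of $I_{d-1}$ and a constant unit vector shows that
\begin{equation}
\label{eq:taulow}
\tau\ge\frac{N-d+1}{r-d+1}\ge\frac Nr>1.
\end{equation}
The function
\[
\varphi(x)=\frac{x^3}{x^2+x-1}
\]
is strictly increasing on $[1,\infty)$, because the numerator of its derivative is $x^2(x+3)(x-1)$. It satisfies $\varphi(1)=1$, and $x-1<\varphi(x)<x$ for $x>1$. Hence there is a unique $\omega>1$ with $\varphi(\omega)=\tau$, and $\tau<\omega<\tau+1$.

The link to \eqref{eq:tau} comes from rewriting the test in Lemma~\ref{lem:schur} as a $d\times d$ inequality in which each eigenpair contributes one term.

\begin{lemma}
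\label{lem:compress}
Let $M\succeq0$ and $0<a<s$, and define
\[
f_{a,s}(\mu)=\frac{s^2\mu}{a\,(s^2-a^2+a\mu)},\qquad\mu\ge0.
\]
Then $M+(s^2/a)P\succeq aI$ if and only if $Z^Tf_{a,s}(M)Z\succeq I$.
\end{lemma}

\begin{proof}
Let $G=aM+(s^2-a^2)I$, which is positive definite. The first inequality is equivalent to $G\succeq s^2ZZ^T$, and hence to $s^2Z^TG^{-1}Z\preceq I$. Multiplying by $s^2-a^2$ and substituting $(s^2-a^2)G^{-1}=I-aMG^{-1}$ turns this into $(s^2/a)Z^TMG^{-1}Z\succeq I$.
\end{proof}

\begin{theorem}
\label{thm:eig}
For $1\le d\le r<N$ and $\kappa\ge1$,
\[
\max\left\{\omega,\ \kappa\sqrt{\tau-1}\right\}\le L(N,d,r,\kappa)\le\max\left\{\omega,\ \kappa\sqrt\tau\right\}.
\]
In particular, $L(N,d,r,\kappa)=\omega$ when $\kappa\le\sqrt\tau$. The lower bound remains valid if $A$ is required to be singular.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Scale $\sK$ so that $\sigma_{\min}=1$. Then $\ell\le1$ and $P\preceq B^TB\preceq\kappa^2P$. Let $\rho=\max\{\omega,\kappa\sqrt\tau\}$, fix $0<a<\ell$, and set
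\[
b=a/\rho,\qquad f=f_{a,\kappa},\qquad g=f_{b,1}.
\]
By Lemma~\ref{lem:schur} we have $A+(\kappa^2/a)P\succeq aI$, so Lemma~\ref{lem:compress} gives
\begin{equation}
\label{eq:hyp}
Z^Tf(A)Z\succeq I.
\end{equation}
We claim that there is a constant $\eta>0$ with
\begin{equation}
\label{eq:scalar}
g(\mu)-\tau\ge\eta\,(f(\mu)-1)\qquad\text{for all }\mu\ge0.
\end{equation}
To see this, note that $f(a)=1$, and that the choice of $\rho$ gives
\[
g(a)=\frac{\rho^3}{\rho^2+a^2(\rho-1)}\ge\varphi(\rho)\ge\tau,\qquad
\lim_{\mu\to\infty}\frac{g(\mu)}{f(\mu)}=\frac{\rho^2}{\kappa^2}\ge\tau.
\]
Both $1/f$ and $1/g$ are increasing affine functions of $1/\mu$. Thus $1/g=p/f+q$ for some $p>0$ and $q\in\R$. It follows that $g=h\circ f$, where $h(y)=y/(p+qy)$ and $p+qy>0$ on the range of $f$. If $q\le0$, then $h$ is increasing and convex on that range. Its tangent at $y=1$, where $h(1)=g(a)\ge\tau$, gives \eqref{eq:scalar} with $\eta=h'(1)$. If $q>0$, then $g/f=1/(p+qf)$ decreases with $\mu$. Hence $g\ge\tau f$, which is \eqref{eq:scalar} with $\eta=\tau$.

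From \eqref{eq:scalar} we get $g(A)-\tau I\succeq\eta(f(A)-I)$, and then \eqref{eq:hyp} yields $Z^Tg(A)Z\succeq\tau I$. Take a thin QR factorization $g(\Lambda)^{1/2}U^TZ=QR$. Because $g(0)=0$,
\[
R^TR=Z^Tg(A)Z\succeq\tau I,\qquad Z^Tg(A_S)Z=R^TQ_S^TQ_SR.
\]
By \eqref{eq:tau}, some set $S$ of size $r$ has $Q_S^TQ_S\succeq\tau^{-1}I$, and so $Z^Tg(A_S)Z\succeq I$. Lemma~\ref{lem:compress} now gives
\[
A_S+b^{-1}B^TB\succeq A_S+b^{-1}P\succeq bI.
\]
Thus $\max_S\lambda(A_S)\ge a/\rho$, and we let $a\to\ell$.

\emph{First lower bound.} From now on, let $Q$ attain the minimum in \eqref{eq:tau}, so that $\mu_d(Q_S^TQ_S)\le1/\tau$ whenever $|S|=r$. Take $n=N+1$ and
\[
A=\begin{bmatrix}I_N&0\\0&0\end{bmatrix},\qquad Z=\begin{bmatrix}Q\\0\end{bmatrix},
\]
and let $B$ have orthonormal rows and kernel $\range(Z)$. We use the coordinate vectors as eigenvectors of $A$. Since $A\succeq ZZ^T=H_1$, we have $\ell=1$. For $0<b<1$,
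\[
Z^Tf_{b,1}(A_S)Z=f_{b,1}(1)\,Q_S^TQ_S=\varphi(1/b)\,Q_S^TQ_S.
\]
By Lemmas~\ref{lem:schur} and~\ref{lem:compress}, $\lambda(A_S)\ge b$ therefore requires $\varphi(1/b)\ge\tau$, that is, $b\le1/\omega$. Hence $\lambda(A_S)\le1/\omega$ for every $S$ of size $r$.

\emph{Second lower bound.} Complete $Q$ to an orthogonal matrix $\begin{bmatrix}Q&Q_\perp\end{bmatrix}$. Let $s=1/(2\kappa)$ and $c=\sqrt{1-s^2}$, and take $n=N+d$, $m=N$, and
\[
A=\begin{bmatrix}\mu I_N&0\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}\kappa c\,Q^T&-\kappa s\,I_d\\Q_\perp^T&0\end{bmatrix}.
\]
The rows of $B$ are orthogonal, and its singular values are $\kappa$ and $1$. On $\ker(A)$ we have $\|Bx\|=\frac12\|x\|$. For fixed $0<a<\frac12$, the matrix $-H_a$ is thus positive definite on $\ker(A)$, and a Schur complement shows that $A\succeq H_a$ for large $\mu$. For such $\mu$ we have $\ell\ge a$.

Let $|S|=r$. The rows of $Q$ outside $S$ form a matrix of squared norm $1-\mu_d(Q_S^TQ_S)\ge1-1/\tau$. So there is a unit vector $w\in\R^N$ that vanishes on $S$ and satisfies
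\[
\|Q^Tw\|^2\ge1-1/\tau,\qquad\|Q_\perp^Tw\|^2\le1/\tau.
\]
The vector $x=(w,(c/s)Q^Tw)$ lies in $\ker(A_S)$, and we have $\|Bx\|=\|Q_\perp^Tw\|$ and $\|x\|\ge\|Q^Tw\|/s$. By \eqref{eq:kernel}, $\lambda(A_S)\le s/\sqrt{\tau-1}$. The loss is therefore at least $2a\kappa\sqrt{\tau-1}$, and we let $a\to\frac12$.

In both constructions, an arbitrarily small change makes the nonzero diagonal entries of $A$ distinct. The coordinate truncations are then the only ones available, and by continuity of eigenvalues the two lower bounds on the supremum persist.
\end{proof}

When $r=d$, \eqref{eq:taulow} gives $\tau\ge2$, so the two sides of Theorem~\ref{thm:eig} differ by a factor of at most $\sqrt2$. For this case Goreinov, Tyrtyshnikov and Zamarashkin \cite{gtz97} showed that $\tau\le d(N-d)+1$ and conjectured that $\tau\le N$. We have $\tau=N$ for $d=1$, and also for $d=2$ by \cite{n26,sp26}; see \cite{sun26} for the status of the general case. Since $\varphi$ is increasing, the conjecture is \emph{equivalent} to the inequality $\varphi(L(N,d,d,1))\le N$ for saddle-point matrices.

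When more eigenpairs are kept, the order of $\tau$ is known. Avron and Boutsidis \cite{ab13} give $\tau\le(\sqrt r+\sqrt N)^2/(\sqrt r-\sqrt d)^2$ for $r>d$. Together with \eqref{eq:taulow}, this shows that for $2d\le r\le N/2$ the loss lies between two absolute constant multiples of
\[
\frac Nr+\kappa\sqrt{\frac Nr}.
\]

\paragraph{Remark.}
Selecting vectors to complete a fixed block, here $B^T$, has been studied by Youssef \cite{y14} and by Xie and Xu \cite{xx19}. Their results allow arbitrary candidate vectors, and their guarantees depend on the size of those vectors relative to the fixed block. Our proof uses the orthogonality of the eigenvectors when it splits $g(A)$ into rank-one terms, and the resulting factor does not depend on the eigenvalues of $A$.

\section{The best principal-angle bound}
\label{sec:angle}

For a minorant $M$ of rank $d$, let $\theta(M)$ be the smallest principal angle between $\range(M)$ and $\range(B^T)$. Thus $\cos\theta(M)$ is the maximum of $\|Pu\|$ over unit vectors $u\in\range(M)$. By \cite[Section 3.1]{bg22},
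\[
\lambda(A)\ge\lambda(M)\ge\beta(M):=\min\left\{\mu_d(M)(1-\cos\theta(M)),\ \sigma_{\min}\sqrt{1-\cos\theta(M)}\right\}.
\]
To maximize $\beta$ we must control two quadratic forms on the same subspace. The following principle was announced by Karow \cite{karow}. Since our source is an abstract, we supply a proof.

\begin{lemma}
\label{lem:karow}
Let $G_0,G_1\in\R^{n\times n}$ be symmetric and let $G_t=(1-t)G_0+tG_1$. There is a $d$-dimensional subspace on which both $G_0$ and $G_1$ are positive semidefinite if and only if $\mu_d(G_t)\ge0$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Necessity follows from the Courant--Fischer theorem. For sufficiency, add $\varepsilon I$ to both matrices and then make a smaller generic perturbation. The set of $d$-dimensional subspaces is compact, so it suffices to treat the perturbed pair. We may thus assume that $n_+(G_t)\ge d$ on $[0,1]$, that $G_0$ and $G_1$ are invertible, and that $G_0^{-1}G_1$ has distinct eigenvalues.

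Eigenvectors $v,w$ for different eigenvalues satisfy $v^TG_0w=v^TG_1w=0$, and hence $v^TG_0v\ne0$. So $\R^n$ splits into lines and planes that are mutually orthogonal for both forms, with one plane for each pair of nonreal eigenvalues $\zeta,\bar\zeta$. Normalize the eigenvector for $\zeta$ by $v^TG_0v=1$. At the point $zv+\bar z\bar v$ of the plane, the two forms take the values $2\operatorname{Re}(z^2)$ and $2\operatorname{Re}(\zeta z^2)$. The plane therefore contributes exactly one to each $n_+(G_t)$, and it contains a line on which both forms are positive. Replacing each plane by such a line reduces the problem to diagonal matrices.

The diagonal entries of $G_t$ are now affine functions of $t$ that do not vanish at $0$ or $1$. If at least $d$ of them are positive throughout $[0,1]$, we are done. Otherwise, let their number be $d-k$. Let $p_1\ge p_2\ge\cdots$ be the zeros of the entries that change from positive to negative, and $q_1\le q_2\le\cdots$ the zeros of those that change from negative to positive. Considering $t=0$ and $t=1$ shows that each list has at least $k$ members.

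If $q_{k+1-i}\ge p_i$ for some $i\le k$, then at most $(d-k)+(i-1)+(k-i)=d-1$ entries are positive at $t=p_i$, which is a contradiction. So $q_{k+1-i}<p_i$ for $i=1,\dots,k$. Scale the two corresponding coordinate vectors so that $G_t$ takes the values $p_i-t$ and $t-q_{k+1-i}$ on them. On their sum it takes a positive constant value. These $k$ sums and the $d-k$ coordinate vectors above are mutually orthogonal and positive for both forms, so they span the required subspace.
\end{proof}

\begin{theorem}
\label{thm:angle}
For $0\le c<1$, define
\[
\psi(c)=\inf_{t\ge0}\ \mu_d\!\left(A+tA^{1/2}(c^2I-P)A^{1/2}\right)\in[-\infty,\infty).
\]
Given $\mu>0$, there is a minorant $M$ of rank $d$ with $\mu_d(M)\ge\mu$ and $\cos\theta(M)\le c$ if and only if $\mu\le\psi(c)$. Consequently, the maximum of $\beta(M)$ over all minorants of rank $d$ equals
\[
\max_{0\le c<1}\ \min\left\{(1-c)\,\psi(c),\ \sigma_{\min}\sqrt{1-c}\right\},
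\]
and this number is positive.
\end{theorem}

\begin{proof}
Let $G_0=A-\mu I$ and $G_1=A^{1/2}(c^2I-P)A^{1/2}$. We first show that the required minorant exists if and only if both matrices are positive semidefinite on a common $d$-dimensional subspace.

Given such a subspace with orthonormal basis $Y$, set $M=A^{1/2}YY^TA^{1/2}$. This is a minorant whose nonzero eigenvalues are those of $Y^TAY\succeq\mu I$. The inequality $Y^TG_1Y\succeq0$ says that $\|Pu\|\le c\|u\|$ on $\range(M)$.

Conversely, let $M$ be as stated and let $V$ be an orthonormal basis of $\range(M)\subseteq\range(A)$. Then $\mu VV^T\preceq M\preceq A$. The matrix $Y=(A^{1/2})^\dagger V$ therefore satisfies $A^{1/2}Y=V$ and $\mu YY^T\preceq I$. It has rank $d$, and
\[
Y^TG_0Y=I-\mu Y^TY\succeq0,\qquad Y^TG_1Y=c^2I-V^TPV\succeq0.
\]

By Lemma~\ref{lem:karow}, the common subspace exists if and only if $\mu_d(G_0+tG_1)\ge0$ for all $t\ge0$; the condition on $G_1$ alone follows from these by continuity. This is the inequality $\mu\le\psi(c)$.

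Finally, $\sK[A^{(d)}]$ is invertible, so $\range(A^{(d)})$ and $\range(B^T)$ are complementary and $\beta(A^{(d)})>0$. Since $\beta(M)\le\mu_d(M)$, we may maximize $\beta$ over the minorants of rank $d$ with $\mu_d(M)\ge\beta(A^{(d)})$. This set is compact and $\beta$ is continuous on it, so a maximizer exists. Taking $c=\cos\theta(M)$ at a maximizer shows that the displayed formula is at least the maximum of $\beta$. Taking $\mu=\psi(c)$ whenever $\psi(c)>0$ gives the reverse inequality.
\end{proof}

\section{Numerical examples}
\label{sec:numex}

We illustrate the results on three problems whose values are available in closed form.

The first is the example of \cite[Section 3.2]{bg22}, where $A=\diag(1,\alpha,0)$ with $0<\alpha<1$, and $B^TB=P=\diag(1,0,1)$. Keeping the largest eigenvalue gives the bound $0$. Theorem~\ref{thm:angle} gives
\[
\psi(0)=\inf_{t\ge0}\max\{1-t,\alpha,0\}=\alpha,
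\]
and so recovers the exact value $\lambda(A)=\alpha$, which was found there by inspection.

The second is the first extremal construction of Theorem~\ref{thm:eig} with $N=100$ and $d=r=1$. Here $A=\diag(I_{100},0)$, and $B$ has orthonormal rows and kernel spanned by $z=\frac1{10}(1,\dots,1,0)^T$. We have $\tau=100$ and $\omega\approx100.98$, and the values are as follows.
\begin{center}
\begin{tabular}{l|cc}
Minorant $M$ & $\lambda(M)$ & $\beta(M)$\\ \hline
$e_ie_i^T$, $i\le100$ & $1/\omega\approx0.00990$ & $1-\sqrt{0.99}\approx0.00501$\\
$zz^T$ & $1$ & $1$
\end{tabular}
\end{center}
If the nonzero diagonal entries of $A$ are split slightly, the values barely change, and the first row then describes every choice of a nonzero eigenpair. Nearly all of the looseness in that row comes from the dropping step.

The third problem shows that the optimal angle bound can still be loose. Let $A=\diag(1,k^2+1,0)$ and $B=\begin{bmatrix}0&k&\sqrt2\end{bmatrix}$ with $k>0$. Then $A\succeq H_1$ and $1$ is an eigenvalue of $\sK$, so $\lambda(A)=1$. Every minorant $M$ of rank $d=2$ has the same range as $A$ and satisfies $\mu_2(M)\le1$. The best angle bound is therefore $1-k/\sqrt{k^2+2}<k^{-2}$. Here all of the looseness comes from the angle estimate.

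\section{Conclusions}
\label{sec:conclusions}

The positive semidefinite leading block of an invertible saddle-point matrix can always be reduced to lowest rank without changing the positive eigenvalues below $\sigma_{\min}$ or increasing the condition number. Reversing an augmentation also reaches lowest rank, preserves the solution, and costs at most a factor of $2/\sqrt3$ in the condition number. When only eigenpairs may be dropped, the worst-case loss at lowest rank is of order $\tau+\kappa\sqrt\tau$, where $\kappa$ bounds the condition number of $B$. We have also determined the best principal-angle bound over all lowest-rank minorants.

For large $\kappa$, the gap between $\kappa\sqrt{\tau-1}$ and $\kappa\sqrt\tau$ in Theorem~\ref{thm:eig} remains to be closed. Our optimal minorants use spectral information about $\sK$ and are generally dense, and it would be useful to know what can be achieved with sparse ones.

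\end{document}
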